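# Solving ill-conditioned matrix factorization without moving away from the solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note starts from Qiao's adaptive gradient descent [1] for minimizing $g(U)=f(UU^T)$. That method uses an estimate of the Procrustes distance to the solution to lengthen its steps, while ensuring that this distance never increases. We determine how fast any deterministic method with this guarantee can be. Let $\kappa$ be the condition number of $f$, let $\tau$ be that of the solution, and let the estimate be correct within a factor $K\ge\sqrt3$, which includes the tolerance of [1]. For large $\kappa$ and small $\varepsilon$, the optimal number of iterations is
$$\Theta\big(\min\{K\sqrt{\kappa\tau},\ \kappa\}\,\log(1/\varepsilon)\big).$$
The previous bound was $O(\kappa\tau\log(1/\varepsilon))$. The rate $\kappa$ needs no estimate and matches Scaled-GD. It follows from a general result: a smooth strongly convex function can be minimized at the rate of gradient descent while the error decreases in any other prescribed Euclidean norm.

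## 1 Introduction

Let $f$ be a smooth, strongly convex function of a symmetric $n\times n$ matrix, and suppose its minimizer $X^*=U^*U^{*T}$ has rank $r$. We study the factored problem
$$\operatorname{minimize}_{U\in\mathbb R^{n\times r}}\ g(U)=f(UU^T).$$
Near the solution, every step of factored gradient descent (FGD) [2] decreases the Procrustes distance $\mathrm{DIST}(U,U^*)$. We call a method *monotone* if this distance never increases from one gradient evaluation to the next. Such a method can be stopped at any time without losing earlier progress.

Qiao [1] observed that an estimate of DIST allows longer steps that are still monotone. The worst-case bound in [1] remains that of FGD, and does not match the bound for Scaled-GD. This raises two questions. How much can a monotone method gain from the estimate? Can it become independent of the conditioning of $X^*$?

Our contributions are the following.

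1. We give a monotone method that needs $O(\kappa\log(\kappa\tau/\varepsilon))$ iterations and uses no estimate. This is the main construction.
2. We give a monotone method that needs $O(K\sqrt{\kappa\tau}\log(\kappa\tau/\varepsilon))$ iterations when DIST is known within a factor $K$.
3. We prove that the better of the two is optimal, already for $4\times2$ factors.

### 1.1 Comparison with existing results

The table omits logarithmic factors.

| Method | Iterations | Monotone | Uses an estimate |
|---|---|---|---|
| FGD [2] | $\kappa\tau$ | yes | no |
| Adaptive gradient descent [1] | $\kappa\tau$ | yes | yes |
| Scaled-GD [3] | $\kappa$ | no | no |
| Algorithm 1 | $\kappa$ | yes | no |
| Algorithm 2 | $K\sqrt{\kappa\tau}$ | yes | yes |

Scaled-GD contracts a weighted distance, and one of its steps can multiply DIST by a factor of order $\sqrt\tau$. The accelerated methods AGD-AC [4] and AFGD [5] come without a monotonicity guarantee. Accelerated bundle-level methods such as [6] use monotonicity of the points returned by an inner loop, whereas we constrain every gradient evaluation. We know of no earlier bound below $\kappa\tau$ for a monotone method on this problem.

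The closest idea is Hanke's regularizing Levenberg–Marquardt scheme [7], which damps a preconditioner so that the error decreases. Algorithm 1 combines such damping with the accelerated scheme of Auslender and Teboulle [8] and with descent along approximate subgradients [9]. Algorithm 2 combines undamped momentum [10] with momentum clipping [11]. The lower bound is a resisting-oracle argument based on the interpolation theorem of [12].

### 1.2 Roadmap

Section 2 fixes the model and Section 3 describes the algorithms. The results are stated in Section 4, discussed in Section 5 and proved in Section 6. Section 7 tests the earlier methods on two small problems, and Section 8 concludes.

## 2 Preliminaries

For matrices, $(\cdot,\cdot)$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\|\cdot\|_2$ is the spectral norm. The letters $c,C$ denote positive absolute constants. Put
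$$\mathrm{DIST}(U,V)=\min_{R^TR=I}\|U-VR\|,\qquad D(U)=\mathrm{DIST}(U,U^*).$$
Then $\|UU^T-VV^T\|\le(\|U\|_2+\|V\|_2)\,\mathrm{DIST}(U,V)$. A matrix $W$ is *horizontal* at $U$ if $U^TW$ is symmetric. If $R$ attains the minimum above, then $VR-U$ is horizontal at $U$.

**Instances.** The function $f$ is $m$-strongly convex and $M$-smooth, and $\kappa=M/m$. We assume $\nabla f(X^*)=0$, where $X^*\succeq0$ has rank $r$. Its extreme positive eigenvalues satisfy $\sigma_1\le\tau\sigma_r$. The starting point satisfies
$$D(U_0)\le\frac{\sqrt{\sigma_r}}{100\,\kappa\sqrt\tau}.\tag{1}$$
For $\tau=\sigma_1/\sigma_r$, this is implied by the initialization condition of [1].

**Methods.** A method knows $m,M,\tau,K$ and $U_0$. At each iterate $U_k$, with $X_k=U_kU_k^T$, it receives $f(X_k)$, $\nabla f(X_k)$ and an arbitrary number $d_k$ with
$$D(U_k)/K\le d_k\le D(U_k).\tag{2}$$
It then chooses $U_{k+1}$ by any deterministic rule. It is *monotone* if $D(U_{k+1})\le D(U_k)$ for all $k$, all instances and all estimates satisfying (2).

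In [1], $D(U_k)^2$ is known with relative error at most $1/2$. After rescaling, this is (2) with $K=\sqrt3$. The case $K=\infty$ covers methods with no estimate.

## 3 Two monotone methods

Both methods are defined on a Euclidean space $\mathbb E$ with two norms. The first norm $|\cdot|$ has inner product $\langle\cdot,\cdot\rangle$. In this norm the objective $\varphi$ is $\alpha^2$-strongly convex and $1$-smooth, with $0<\alpha\le1/10$, and $\nabla\varphi$ denotes its gradient.

The error is measured in the second norm $\|\cdot\|$. Its inner product is $(x,x')=\langle x,P^{-1}x'\rangle$, where $P\succ0$ is known. Put
$$Q=\frac{\lambda_{\max}(P)}{\alpha^2\lambda_{\min}(P)}.$$
We assume $\nabla\varphi(x_0)\ne0$, since otherwise there is nothing to do.

**Algorithm 1 (no estimate).** Start with $y_0=x_0$, $v_0=N_0=\nabla\varphi(x_0)$, $\eta_0=0$, $w_0=1$ and $s_0=|v_0|/100$. Write
$$\xi_k=\eta_kPN_k,\quad E_k=\langle N_k,PN_k\rangle,\quad \theta_k=\frac{\alpha w_k}{100},\quad T_k=\frac{(1+\gamma)^k}{20E_0},\quad \gamma=10^{-5}\alpha^2.$$
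Iteration $k$ has three parts.

1. Evaluate the gradient at $x_k=y_k-\theta_k\xi_k$. Put
$$\hat v=v_k+\theta_k\big(\nabla\varphi(x_k)-v_k+\alpha^2\theta_k\xi_k\big),\qquad s_{k+1}=|v_k|/100.$$
2. Regard
$$\eta_{k+1}=T_{k+1}s_{k+1}^2w_{k+1},\qquad N_{k+1}=\Big(I+\frac{\alpha^2\eta_{k+1}}{1-\theta_k}P\Big)^{-1}\hat v$$
as functions of $w_{k+1}$, and choose $w_{k+1}>0$ so that
$$w_{k+1}\big[1+T_{k+1}(E_k-E_{k+1})\big]=w_k+\tfrac12\theta_k(1-w_k).\tag{3}$$
3. Put $y_{k+1}=y_k-\frac{\theta_k}{1-\theta_k}\xi_{k+1}$ and $v_{k+1}=N_{k+1}+\alpha^2\xi_{k+1}$.

As $w_{k+1}$ grows, $E_{k+1}$ decreases to zero. So the left side of (3) starts at $0$, increases wherever it is positive, and tends to infinity. Hence (3) has exactly one positive root.

The idea is that $N_k$ is an approximate subgradient, so a step along $-PN_k$ decreases the error in the second norm. The number $w_k$ is the unused fraction of the permitted approximation error. When it becomes small, the method slows down gradually. This matters because a sudden stop would force an accelerated method to step backward.

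**Algorithm 2 (with an estimate).** Start with $p_0=0$, and put $b_k=P\nabla\varphi(x_k)/(32\lambda_{\max}(P))$. Let $p_{k+1}$ be the $\|\cdot\|$-projection of $p_k+b_k$ onto the ball $\|p\|\le d_k/(32\sqrt Q)$. Then set
$$x_{k+1}=x_k-b_k-p_{k+1}.$$

**Application to the factored problem.** Let $\mathbb E$ be the space of matrices horizontal at $U_0$, with the Frobenius norm as second norm. Take
$$|x|=\|U_0x^T+xU_0^T\|,\qquad \varphi(x)=\frac{g(U_0+x)}{20M},\qquad \alpha=\frac1{10\sqrt\kappa}.\tag{4}$$
Run either algorithm from $x_0=0$, and put $U_k=U_0+x_k$.

On $\mathbb E$ we have $|x|^2=2\|U_0x^T\|^2+2\|U_0^Tx\|^2$. Together with (1), this gives
$$1.4\sqrt{\sigma_r}\,\|x\|\le|x|\le2.02\sqrt{\sigma_1}\,\|x\|,\qquad Q\le210\,\kappa\tau.\tag{5}$$
One singular value decomposition of $U_0$ diagonalizes $P$. An iteration then costs one product $\nabla f(X_k)U_k$, a further $O(nr^2)$ operations, and at most one scalar equation.

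## 4 Theorems

**Theorem 1.** *On the factored problem, both algorithms are monotone. Algorithm 1 satisfies*
$$D(U_k)^2\le C(\kappa\tau)^3e^{-ck/\kappa}D(U_0)^2,$$
*and Algorithm 2 satisfies*
$$D(U_k)^2\le C\kappa\tau\, e^{-ck/(K\sqrt{\kappa\tau})}D(U_0)^2.$$

**Theorem 2.** *There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $\tau\ge2$, $\sqrt3\le K\le\infty$, $r\ge2$ and $n\ge r+2$. For every monotone method and every $k$, there are an instance and estimates satisfying (2) for which*
$$D(U_k)\ge0.99\exp\Big(-\frac{Ck}{\min\{K\sqrt{\kappa\tau},\kappa\}}\Big)D(U_0)>0.$$
*This remains true if the radius in (1) is decreased.*

Under these hypotheses, let $\varepsilon\le1/(\kappa\tau)$. The two theorems show that the optimal number of iterations for reaching $D(U_k)\le\varepsilon D(U_0)$ is $\Theta(\min\{K\sqrt{\kappa\tau},\kappa\}\log(1/\varepsilon))$.

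Theorem 1 follows from a result about convex functions.

**Theorem 3.** *Let $\varphi$ be $\alpha^2$-strongly convex and $1$-smooth on $(\mathbb E,|\cdot|)$, with minimizer $x^*$. Let $P\succ0$ be arbitrary, and put $\Delta_k=x_k-x^*$. For Algorithm 2, assume $\|\Delta_k\|/K\le d_k\le\|\Delta_k\|$. Then both algorithms satisfy*
$$\|\Delta_{k+1}\|^2\le\|\Delta_k\|^2-\frac{\|x_{k+1}-x_k\|\,\|\Delta_k\|}{3\sqrt Q}.\tag{6}$$
*Moreover, $\|\Delta_k\|^2/\|\Delta_0\|^2$ is at most $CQ^3e^{-c\alpha^2k}$ for Algorithm 1, and at most $2Qe^{-ck/(K\sqrt Q)}$ for Algorithm 2.*

## 5 Analysis

The estimate improves the optimal rate by more than a constant exactly when $K^2\tau\ll\kappa$. With the tolerance of [1], it helps only if the solution is better conditioned than the loss.

The reason is that DIST does not reveal where the error lies. An error along the weakest singular direction changes $X$ about $\sqrt\tau$ times less than an equal error along the strongest one. A monotone method must allow for both.

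On the other hand, a large $\tau$ costs Algorithm 1 only an additive $O(\kappa\log\tau)$ iterations. For bounded $\kappa$, the count falls from $O(\tau\log(1/\varepsilon))$ to $O(\log(\tau/\varepsilon))$.

The results have three limits. The constants are large and have not been optimized. Algorithm 1 never increases DIST, but we do not claim a fixed contraction factor at each single step. Finally, we assume $\nabla f(X^*)=0$, which holds for the test problem of [1] but is not required by its theorem.

## 6 Proof

We begin with two lemmas.

**Lemma 1** ([12, Theorem 4]). *Let $0\le\mu<L$. Finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of a $\mu$-strongly convex, $L$-smooth function on a Euclidean space if and only if, for all $i,j$,*
$$f_i-f_j-\langle g_j,x_i-x_j\rangle\ge\frac\mu2|x_i-x_j|^2+\frac{|g_i-g_j-\mu(x_i-x_j)|^2}{2(L-\mu)}.$$

In particular, when $L\ge3\mu$ it suffices that
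$$f_i-f_j-\langle g_j,x_i-x_j\rangle\ge\mu|x_i-x_j|^2+\frac2L|g_i-g_j|^2.\tag{7}$$

We will also use the following identity, valid for symmetric $A$ and orthogonal $R$:
$$(A,R-I)=-\tfrac12\big(A,(R-I)(R-I)^T\big).\tag{8}$$

**Lemma 2.** *In the setting (4), let $V_0$ be the factor of $X^*$ nearest to $U_0$. Put $x^*=V_0-U_0\in\mathbb E$ and $\mathcal B=\{x\in\mathbb E:\|x-x^*\|\le D(U_0)\}$.*

*(a) On any finite subset of $\mathcal B$, the values and gradients of $\varphi$ agree with those of an $\alpha^2$-strongly convex, $1$-smooth function on $(\mathbb E,|\cdot|)$.*

*(b) Let $x\in\mathcal B$ and $\Delta=x-x^*$. Then $\|\Delta\|/2\le D(U_0+x)\le\|\Delta\|$. If $Z\in\mathbb E$ satisfies $\|\Delta-Z\|^2\le\|\Delta\|^2-\|Z\|\|\Delta\|/(3\sqrt Q)$, then $D(U_0+x-Z)\le D(U_0+x)$.*

*Proof.* (a) For $x\in\mathcal B$, put $U=U_0+x$, $G=\nabla f(UU^T)$ and $J_xH=UH^T+HU^T$. By (1),
$$\|x\|\le0.02\sqrt{\sigma_r},\qquad \|G\|\le2.01M\sqrt{\sigma_1}D(U_0)\le0.0201\,m\sigma_r.$$
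So (5) gives, for $H,H'\in\mathbb E$,
$$0.97|H|\le\|J_xH\|\le1.03|H|,\qquad \|G\|\|H\|\|H'\|\le0.011\,m|H||H'|.$$

Let $x'=x+H\in\mathcal B$, with corresponding $U'$ and $G'$, and let $\tilde g=20M\varphi$. We have
$$U'U'^T-UU^T=J_{(x+x')/2}H=J_xH+HH^T.$$
The Bregman divergence of $f$ between these two matrices is at least $\frac m2\|U'U'^T-UU^T\|^2$. It is also at least $\frac1{2M}\|G'-G\|^2$. Averaging the two bounds and adding $(G,HH^T)$ gives
$$\tilde g(x')-\tilde g(x)-\langle\nabla\tilde g(x),H\rangle\ge0.22\,m|H|^2+\frac{\|G'-G\|^2}{4M}.$$

Next,
$$\langle\nabla\tilde g(x')-\nabla\tilde g(x),H'\rangle=(G'-G,J_{x'}H')+2(G,HH'^T),$$
so $|\nabla\tilde g(x')-\nabla\tilde g(x)|\le1.03\|G'-G\|+0.022\,m|H|$. Therefore
$$\tilde g(x')-\tilde g(x)-\langle\nabla\tilde g(x),H\rangle\ge\frac m5|H|^2+\frac{|\nabla\tilde g(x')-\nabla\tilde g(x)|^2}{10M}.$$
After division by $20M$, this is (7) for $\varphi$, with $\mu=\alpha^2$ and $L=1$.

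(b) Let $V_0R$ be the factor of $X^*$ nearest to $U_0+x$. Put $S=V_0(R-I)$ and $\beta=D(U_0)/\sqrt{\sigma_r}$. Then $D(U_0+x)=\|\Delta-S\|\le\|\Delta\|$ and $\|R-I\|\le\|S\|/\sqrt{\sigma_r}$.

For $H\in\mathbb E$, write $(H,S)=(U_0^TH,R-I)+(x^{*T}H,R-I)$. Applying (8) to the first term gives
$$|(H,S)|\le\|H\|\|S\|\big(\sqrt{\sigma_1}\|S\|/\sigma_r+\beta\big).$$
Take $H=\Delta$. Since $\|S\|^2\le2(\Delta,S)$ and $\sqrt{\sigma_1}\|\Delta\|\le\sigma_r/100$, we get $\|S\|\le3\beta\|\Delta\|$. This proves the first claim.

Taking $H=Z$ now gives $|(Z,S)|\le4\beta^2\|Z\|\|\Delta\|$. Hence
$$D(U_0+x-Z)^2\le\|\Delta-S-Z\|^2\le D(U_0+x)^2-\Big(\frac1{3\sqrt Q}-8\beta^2\Big)\|Z\|\|\Delta\|.$$
The bracket is positive by (1) and (5). ∎

### 6.1 Without an estimate

We prove Theorem 3 for Algorithm 1.

**Step 1: a lower model.** Define
$$\ell_k(x)=\varphi(x_k)+\langle\nabla\varphi(x_k),x-x_k\rangle+\tfrac{\alpha^2}2|x-x_k|^2,$$
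$$q_0=\ell_0,\qquad q_{k+1}=(1-\theta_k)q_k+\theta_k\ell_k.$$
Step 2 shows inductively that $0<w_k\le1$, so $0<\theta_k\le\alpha/100$. Thus $q_k\le\varphi$, and $q_k$ has Hessian $\alpha^2I$.

Put $z_k=y_k-\xi_k$. By induction, the update rules give
$$v_k=\nabla q_k(y_k),\qquad N_k=\nabla q_k(z_k),\qquad \hat v=\nabla q_{k+1}(y_k),$$
$$x_k=(1-\theta_k)y_k+\theta_kz_k,\qquad y_{k+1}=(1-\theta_k)y_k+\theta_kz_{k+1}.$$
Let
$$\psi_k(x)=\varphi(x)-q_k(z_k)-\langle N_k,x-z_k\rangle,\qquad H_k=\psi_k(y_k).$$
Then $\psi_k(x)\ge\frac{\alpha^2}2|x-z_k|^2$. We claim that
$$2H_{k+1}\le2(1-\theta_k)H_k+\eta_{k+1}(E_k-E_{k+1}).\tag{9}$$

Write $\theta=\theta_k$. Smoothness and convexity at $x_k$ give
$$\varphi(y_{k+1})\le(1-\theta)\varphi(y_k)+\theta\ell_k(z_{k+1})+\tfrac{\theta^2}2|z_{k+1}-z_k|^2.$$
Subtract $q_{k+1}(z_{k+1})$ and expand $q_k$ around $z_k$. Since $\theta^2\le(1-\theta)\alpha^2$,
$$\varphi(y_{k+1})-q_{k+1}(z_{k+1})\le(1-\theta)\big[H_k+\langle N_k,y_k-z_{k+1}\rangle\big].$$
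Now $(1-\theta)(y_k-z_{k+1})=\xi_{k+1}$, so
$$H_{k+1}\le(1-\theta)H_k+\eta_{k+1}\langle N_k-N_{k+1},PN_{k+1}\rangle.$$
The last inner product is at most $(E_k-E_{k+1})/2$. This proves (9).

**Step 2: the method slows down gradually.** We show by induction that
$$2H_k\le(1-w_k)s_k^2,\qquad |s_{k+1}-s_k|\le\tfrac14\theta_ks_k.\tag{10}$$
The first inequality implies $w_k\le1$, and the second keeps $s_k$ positive. Both hold for $k=0$, since $H_0=0$ and $s_1=s_0$. Assume them for $k$.

The second inequality gives $(1-\theta_k)s_k^2\le(1-\theta_k/2)s_{k+1}^2$. By (9) and (3),
$$\frac{2H_{k+1}}{s_{k+1}^2}\le(1-\tfrac12\theta_k)(1-w_k)+T_{k+1}w_{k+1}(E_k-E_{k+1})=1-w_{k+1}.$$
This is the first inequality for $k+1$. In particular,
$$\alpha|\xi_k|\le s_k,\qquad\alpha|\xi_{k+1}|\le s_{k+1}.$$

Since $\psi_k$ is nonnegative and $1$-smooth, $|\nabla\psi_k|\le\sqrt{2\psi_k}$, and $\sqrt{2\psi_k}$ is $1$-Lipschitz. Also $|x_k-y_k|\le s_k/100$ and $|v_k|=100s_{k+1}$. Therefore
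$$|\nabla\varphi(x_k)-N_k|\le\sqrt{2\psi_k(x_k)}\le1.01s_k,\qquad 99.8s_k\le|N_k|\le100.2s_k.\tag{11}$$
It follows that $|\nabla\varphi(x_k)-\nabla q_k(x_k)|\le1.11s_k$, and so
$$|v_{k+1}-v_k|\le1.11\theta_ks_k+\alpha^2|y_{k+1}-y_k|\le2\theta_ks_k.\tag{12}$$

We next show that
$$w_{k+1}\ge0.9w_k.\tag{13}$$
For $k=0$ this follows from (3), because $T_1E_0\le0.1$. Suppose it fails for some $k\ge1$. Then $\eta_{k+1}<\eta_k$.

We have $N_j=(I+\alpha^2\eta_jP)^{-1}v_j$ for $j=k,k+1$. Put $\tilde N=(I+\alpha^2\eta_{k+1}P)^{-1}v_k$. Comparing coordinates in an eigenbasis of $P$ gives
$$E_k\le\langle\tilde N,P\tilde N\rangle,\qquad|\eta_{k+1}P\tilde N|\le|\xi_k|,\qquad|\tilde N-N_{k+1}|\le|v_k-v_{k+1}|.$$
By convexity of the quadratic form and (12),
$$\eta_{k+1}(E_k-E_{k+1})\le2\langle\eta_{k+1}P\tilde N,\tilde N-N_{k+1}\rangle\le4\theta_ks_k^2/\alpha=0.04w_ks_k^2.$$
Now (3) gives $w_k\le w_{k+1}+0.05w_k$, a contradiction. This proves (13).

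Finally, (12) and (13) give $|s_{k+2}-s_{k+1}|\le0.02\theta_ks_k\le\frac14\theta_{k+1}s_{k+1}$. The induction is complete.

**Step 3: the error decreases.** Put
$$a=\Big(\frac{\theta_k}{1-\theta_k}+\theta_{k+1}\Big)\eta_{k+1},\qquad b=\theta_k\eta_k.$$
Then $a>0$, and $a\ge1.7b$ by (10) and (13). The step $Z=x_k-x_{k+1}$ equals
$$Z=P(aN_{k+1}-bN_k)=(a-b)PN',\qquad N'=N_k+\frac a{a-b}(N_{k+1}-N_k).$$
The bounds on $\xi_k,\xi_{k+1}$ and (12) give $|Z|\le0.04s_k$ and $|N_{k+1}-N_k|\le2.1\alpha s_k$. Hence $|N'-N_k|\le6\alpha s_k$ and $|N'|\le101s_k$.

Let $\delta=\varphi(x_k)-\varphi(x^*)$. By (11), smoothness and strong convexity,
$$98s_k\le|\nabla\varphi(x_k)|\le\sqrt{2\delta},\qquad\alpha|\Delta_k|\le\sqrt{2\delta}.$$
Since $\psi_k(x^*)\ge0$, we have $\langle N_k,\Delta_k\rangle\ge\delta-\psi_k(x_k)$. Thus
$$\langle N',\Delta_k\rangle\ge\delta-s_k^2-6s_k\sqrt{2\delta}\ge0.87\delta,\qquad \langle N',Z\rangle\le0.01\delta.$$
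Consequently,
$$\|\Delta_k\|^2-\|\Delta_{k+1}\|^2=(a-b)\big(2\langle N',\Delta_k\rangle-\langle N',Z\rangle\big)\ge(a-b)\delta.$$
On the other hand,
$$\|Z\|\|\Delta_k\|\le(a-b)\,\alpha\sqrt Q\,|N'||\Delta_k|\le3\sqrt Q\,(a-b)\delta.$$
Together these prove (6).

**Step 4: the rate.** Let $\Phi_k=T_kE_k-\log w_k$. Both terms are nonnegative. Applying $1+t\le e^t$ in (3) gives
$$\Phi_{k+1}\le(1+\gamma)\Phi_k-\log\Big(1+\frac{\alpha(1-w_k)}{200}\Big).$$
We claim that $\Phi_k\le210/\alpha$ for all $k$. This holds for $k=0,1$, because $\Phi_0=1/20$. Assume it for some $k\ge1$.

- If $w_k\ge1/2$, then $T_kE_k=\langle N_k,\xi_k\rangle/(w_ks_k^2)\le202/\alpha$. So $\Phi_k\le203/\alpha$, and $\Phi_{k+1}\le210/\alpha$.
- If $w_k<1/2$, the logarithm is at least $\alpha/401$, while $\gamma\Phi_k\le0.0021\alpha$. So $\Phi_{k+1}\le\Phi_k$.

Hence $E_k\le4200\,\alpha^{-1}(1+\gamma)^{-k}E_0$. By (11), $|\Delta_k|\le2|N_k|/\alpha^2$, and smoothness gives $|N_0|\le|\Delta_0|$. Converting between the two norms yields
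$$\|\Delta_k\|^2\le CQ^3(1+\gamma)^{-k}\|\Delta_0\|^2.\qquad∎$$

### 6.2 With an estimate

We prove Theorem 3 for Algorithm 2, working entirely in the second norm. In that norm, the function
$$e(x)=\frac{\varphi(x)-\varphi(x^*)}{32\lambda_{\max}(P)}$$
is $\frac1{32}$-smooth and $\frac1{32Q}$-strongly convex, and its gradient at $x_k$ is $b_k$. Write $e_k=e(x_k)$, $\rho_k=d_k/(32\sqrt Q)$ and $Z_k=b_k+p_{k+1}$. Then
$$\|\Delta_k\|\le8\sqrt{Qe_k},\qquad\|b_k\|\le\tfrac14\sqrt{e_k},\qquad\rho_k\le\tfrac14\sqrt{e_k},\qquad\|Z_k\|\le\tfrac12\sqrt{e_k}.$$
Convexity gives $(b_k,\Delta_k)\ge e_k$ and $e_{k+1}\ge e_k-(b_k,Z_k)\ge\frac78e_k$.

Put $a_0=0$ and $a_{k+1}=(p_{k+1},\Delta_k)$. For $k\ge1$ we have $(p_k,\Delta_k)=a_k-(p_k,Z_{k-1})\ge a_k-e_{k-1}/8$. So, for all $k\ge0$,
$$(p_k+b_k,\Delta_k)\ge a_k+\tfrac67e_k.\tag{14}$$
The projection multiplies $p_k+b_k$ by a nonnegative scalar, so $a_k\ge0$ by induction. Hence
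$$\|\Delta_{k+1}\|^2\le\|\Delta_k\|^2-\tfrac74e_k.$$
Since $\|Z_k\|\|\Delta_k\|\le4\sqrt Qe_k$, this proves (6).

For the rate, let $\omega=1/(32K\sqrt Q)$ and
$$\Psi_k=e(x_k+p_k)+\tfrac12\|p_k\|^2-\omega a_k.$$
The point $\omega\Delta_k$ lies in the ball of radius $\rho_k$. Therefore $\|p_{k+1}-\omega\Delta_k\|\le\|p_k+b_k-\omega\Delta_k\|$. Also,
$$e(x_{k+1}+p_{k+1})=e(x_k-b_k)\le e_k-\tfrac12\|b_k\|^2\le e(x_k+p_k)-(b_k,p_k)-\tfrac12\|b_k\|^2.$$
Combining these two facts with (14) gives $\Psi_{k+1}\le\Psi_k-\frac67\omega e_k$. Moreover,
$$\tfrac78e_k\le e_k-\|b_k\|^2-\rho_k^2\le\Psi_{k+1}\le\tfrac{33}{32}e_k.$$
Thus $(1+\omega/2)\Psi_{k+1}\le\Psi_k$. Since $\Psi_0=e_0\le\|\Delta_0\|^2/64$, we obtain
$$\|\Delta_k\|^2\le2Q(1+\omega/2)^{-k}\|\Delta_0\|^2.\qquad∎$$

### 6.3 The factored problem

We prove Theorem 1. Suppose $x_0,\dots,x_k\in\mathcal B$, which is true for $k=0$. Apply Lemma 2(a) to these points and $x^*$. The interpolating function is minimized at $x^*$, and running the algorithm on it produces the same points $x_0,\dots,x_{k+1}$.

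By Lemma 2(b), the estimates satisfy the hypothesis of Theorem 3 with $2K$ in place of $K$. So (6) holds at step $k$. It gives $x_{k+1}\in\mathcal B$, and Lemma 2(b) gives $D(U_{k+1})\le D(U_k)$. The rates follow from Theorem 3, Lemma 2(b) and (5). ∎

### 6.4 The lower bound

We prove Theorem 2. The oracle will answer as if the error lay along the strongest direction. Its answers will also be consistent with nearby solutions displaced along the weakest direction, and these force short steps.

Normalize $m=1$. For any $\tau\ge1$ we construct instances whose eigenvalue ratio is arbitrarily close to $\tau$. The theorem follows by applying the construction with $\tau/2$.

Put $\Gamma=\min\{K\sqrt{\kappa\tau},\kappa\}$. A method that is monotone for one $K$ is monotone for every smaller $K$. So we may assume $K\le\max\{\sqrt3,\sqrt{\kappa/\tau}\}$ without changing $\Gamma$. Then $\Gamma\ge K\sqrt\kappa$. For large $\kappa$, the number $\lambda=32\kappa/\Gamma$ lies in $[32,\kappa/16]$.

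**Step 1: the oracle.** Let $\mathbf e$ be the first coordinate vector of $\mathbb R^n$, and define
$$h(U)=\|\mathbf e^TU\|-\sqrt\tau,\qquad t(U)=(UU^T)_{11}-\tau.$$
The function $h$ is $1$-Lipschitz for DIST. Let $U_0$ have diagonal entries $\sqrt\tau+h_0,1,\dots,1$ and zeros elsewhere, with $h_0>0$ small. Below, $o(1)$ refers to $h_0\to0$ with $\kappa,\tau,K$ fixed, and is uniform in $k$.

At $U_j$, with $h_j=h(U_j)$ and $t_j=t(U_j)$, the oracle answers
$$f(X_j)=\tfrac\lambda2t_j^2,\qquad\nabla f(X_j)=\lambda t_j\,\mathbf e\mathbf e^T,\qquad d_j=1.1h_j/K.$$
We prove by induction that
$$\mathrm{DIST}(U_j,U_{j+1})\le1.001(h_j-h_{j+1}),\qquad h_{j+1}\ge(1-1040/\Gamma)h_j.\tag{15}$$
Assume (15) for all $j<k$. Then $U_0,\dots,U_k$ lie within $1.001h_0$ of $U_0$ in DIST, and $t_j=(2\sqrt\tau+o(1))h_j$. For $i\le j\le k$,
$$\|X_i-X_j\|\le1.001(2\sqrt\tau+o(1))(h_i-h_j)\le2(t_i-t_j).$$

**Step 2: solutions consistent with the values and gradients.** Let $V$ have $t_V=t(V)\in[0,t_k]$. Suppose that, for some $y\ge0$,
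$$\|X_k-VV^T\|\le2(t_k-t_V)+y,\qquad\lambda t_V(t_k-t_V)\ge4y^2+8\lambda^2t_V^2/\kappa.\tag{16}$$
We claim that some $1$-strongly convex, $\kappa$-smooth $f$ has the reported values and gradients and is minimized at $VV^T$.

Put $\nu=2y^2+4\lambda^2t_V^2/\kappa$. Assign to $VV^T$ the gradient $0$ and the value $\frac\lambda2t_V^2+\nu$. We check (7).

- For two iterates, the left side is $\frac\lambda2(t_i-t_j)^2$. The right side is at most $(4+2\lambda^2/\kappa)(t_i-t_j)^2$, which is no larger.
- For $X_j$ and $VV^T$, put $u=t_j-t_V$. The right side is at most $(2u+y)^2+2\lambda^2t_j^2/\kappa\le\frac\lambda2u^2+\nu$. Depending on the order, the left side is $\frac\lambda2u^2+\nu$ or $\frac\lambda2u^2+\lambda t_Vu-\nu$. Both suffice, by (16).

This proves the claim.

**Step 3: a family of nearby solutions.** Let $F=\mathbf e\mathbf e^TU_k/\|\mathbf e^TU_k\|$, a unit horizontal matrix at $U_k$. Since $n\ge r+2$, there is a unit vector $\mathbf q$ orthogonal to $\mathbf e$ and to the columns of $U_k$. Let $\mathbf v$ be a unit right singular vector of $U_k$ for its smallest singular value. Put
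$$z=\sqrt3h_k/K,\qquad S=z\,\mathbf q\mathbf v^T,\qquad b=260h_k/\Gamma,\qquad A=b(-F+10^4Y).$$
Here $Y$ is any horizontal matrix at $U_k$ with $(Y,F)=0$ and $\|Y\|\le1$. We show that $V=U_k+A\pm S$ is consistent with all the answers so far.

For large $\kappa$ we have $\|A\|\le z/100$, because $\Gamma\ge K\sqrt\kappa$. Expanding the squared norm of the first row gives
$$t_k-t_V=(260+o(1))\,t_k/\Gamma.$$
Also, using $\Gamma\le K\sqrt{\kappa\tau}$,
$$\|X_k-VV^T\|\le2\|U_k\|_2\|A\|+(2+o(1))z\le\big(C+(\sqrt3+o(1))\sqrt\kappa\big)t_k/\Gamma.$$
So the first part of (16) holds with $y=2\sqrt\kappa\,t_k/\Gamma$. Divide the second part by $\lambda t_k^2/\Gamma$. Its left side becomes $(260+o(1))t_V/t_k$, and its right side is at most $256.5$. So it also holds for large $\kappa$.

To check the distance estimates, we need a comparison. If $W,W'$ are horizontal at $U_k$ and have norm $o(1)$, then
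$$0\le\|W-W'\|^2-\mathrm{DIST}(U_k+W,U_k+W')^2\le2\|W\|^2\|W'\|^2.\tag{17}$$
Indeed, the middle expression is $2\max_R(B,R-I)$, where $B=(U_k+W')^T(U_k+W)$. The symmetric part of $B$ is at least $I/2$, and its skew part has norm at most $\|W\|\|W'\|$. By (8),
$$(B,R-I)\le\|W\|\|W'\|\|R-I\|-\tfrac14\|R-I\|^2\le\|W\|^2\|W'\|^2.$$

For $j\le k$, rotate $U_j$ optimally to $U_k+W_j$, and put $l=h_j-h_k$. By (15),
$$l\le\|\mathbf e^TW_j\|\le\|W_j\|\le1.001l.$$
So the other rows of $W_j$ have total norm at most $0.045l$, and $|(W_j,S)|\le0.045\,lz$. With (17) and $\|A\|\le z/100$, this gives
$$0.9\sqrt{l^2+z^2}\le\mathrm{DIST}(U_j,V)\le1.1\sqrt{l^2+z^2}.$$
Since $K\ge\sqrt3$, the Cauchy–Schwarz inequality gives
$$\sqrt{l^2+z^2}\le h_j=l+Kz/\sqrt3\le K\sqrt{2/3}\,\sqrt{l^2+z^2}.$$
As $0.9\sqrt{3/2}>1.1$, we conclude that $d_j\le\mathrm{DIST}(U_j,V)\le Kd_j$.

Finally, $VV^T$ has extreme positive eigenvalues $\tau+o(1)$ and $1+o(1)$, and $\mathrm{DIST}(U_0,V)\le1.1h_0$. So each such $V$ solves a valid instance that produces the given answers.

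**Step 4: monotonicity forces a short step.** The next iterate must satisfy $\mathrm{DIST}(U_{k+1},V)\le\|A\pm S\|$ for every $V$ in Step 3. Rotate $U_{k+1}$ optimally to $U_k+W$. The triangle inequality gives $\|W\|=o(1)$, and then (17) gives
$$\tfrac12\|W\|^2\le2(W,A\pm S).$$
Averaging over the two signs yields $\|W\|^2\le4(W,A)$.

Write $W=-aF+W_\perp$ with $(W_\perp,F)=0$. Choose $Y=-W_\perp/\|W_\perp\|$, or $Y=0$ if $W_\perp=0$. Then
$$\|W\|^2\le4b\,(a-10^4\|W_\perp\|).$$
Hence $\|W\|\le4b$ and $a\ge10^4\|W_\perp\|$. Since $h(U_k-aF)=h_k-a$,
$$\|W\|/1.001\le a-\|W_\perp\|\le h_k-h_{k+1}\le\|W\|\le1040h_k/\Gamma.$$
This proves (15) for $j=k$.

**Step 5: the final instance.** After $k$ iterations, take $V=U_k-h_kF$. Then $t_V=0$, and (16) holds with $y=0$. For $j\le k$ we have $h_j\le\mathrm{DIST}(U_j,V)\le1.001h_j$, so the estimates satisfy (2). On this instance,
$$D(U_k)\ge h_k\ge0.99\,(1-1040/\Gamma)^kD(U_0).\qquad∎$$

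## 7 Tests

We report no numerical experiments. Two problems that can be worked by hand show that the earlier methods do not satisfy Theorem 1. In both, $X^*=\mathrm{diag}(\tau,1)$, $E=X-X^*$ and $U=\mathrm{diag}(\sqrt\tau+u_1,\,1+u_2)$ with $u$ small, so $D(U)^2=u_1^2+u_2^2$.

**Scaled-GD is not monotone.** Take $f=\frac12\|E\|^2+\frac12(\operatorname{tr}E)^2$, which has $\kappa=3$, and take $u_2=0$. The step $-\eta\nabla f(X)U(U^TU)^{-1}$ changes the second diagonal entry by $-2\eta\sqrt\tau\,u_1+O(u_1^2)$. It therefore multiplies DIST by at least $2\eta\sqrt\tau-o(1)$.

**The rule of [1] can need order $\kappa\tau$ iterations, even with exact distances.** Take $f=\frac12\|E\|^2+\frac{\kappa-1}2E_{11}^2$, and suppose $q=\kappa\tau\ge26$. As $u\to0$, the iteration becomes
$$u_1\leftarrow(1-2q\eta)u_1,\qquad u_2\leftarrow(1-2\eta)u_2,\qquad\eta=\frac1{20q}+\frac{3(u_1^2+u_2^2)}{80(q^2u_1^2+u_2^2)}.$$
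This step size is below $1/(q+1)$ when $u_2=0$, and above it when $u_1=0$. So equality holds in some direction. There the two multipliers are $\mp\frac{q-1}{q+1}$, and the step size repeats forever. Starting in that direction, for each fixed $k$,
$$D(U_k)/D(U_0)\to\Big(\frac{q-1}{q+1}\Big)^k\qquad\text{as }D(U_0)\to0.$$

## 8 Conclusion

A method can match the linear rate of Scaled-GD, up to a constant, without ever increasing the Procrustes distance. The estimate assumed in [1] allows a further gain exactly when $\tau\ll\kappa$, and the optimal count is then of order $\sqrt{\kappa\tau}\log(1/\varepsilon)$. The lower bound does not cover sharper estimates, $1\le K<\sqrt3$, and we leave that range open.
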